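# Congested Clique Counting Without Mixing: The Hardcore Model up to Fugacity $n^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Known Congested Clique algorithms for approximating partition functions simulate a fast mixing Markov chain (Sobel, arXiv 2025). We ask what is possible when the chain does not mix. For the hardcore model on any graph with $n$ vertices and maximum degree $\Delta$, at any fugacity $\lambda$, we approximate the partition function within multiplicative error $\epsilon$ in $O(1+\lambda\Delta(n/\epsilon^2)^{1/3})$ rounds. For constant $\epsilon$, this is $O(n^{1/3})$ rounds at any constant multiple of the uniqueness threshold, and it is polynomially below $n$ on every graph when $\lambda\le n^{-1/3-\Omega(1)}$. The algorithm uses the model's unbounded local computation to evaluate a new unbiased estimator that reads only the edges incident to a random set of vertices.

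Both exponents $1/3$ are optimal in the broadcast version of the model, where the algorithm also runs. There, $n^{1-o(1)}$ rounds are needed at some fugacity $n^{-1/3+o(1)}$, and $n^{1/3}/\operatorname{polylog} n$ rounds are needed when $\lambda\Delta$ may be polylogarithmic. In the standard model, these two cases are as hard as $k$-clique detection by $n$ machines, for any fixed $k$, on graphs with $n^{1-o(1)}$ and $n^{2/3-o(1)}$ vertices respectively.

## 1 Introduction

The hardcore model gives each independent set $I$ of a graph the weight $\lambda^{|I|}$. The total weight $Z$ is its partition function. The usual way to approximate $Z$ is to draw random samples [13], and its success is governed by the uniqueness threshold $\lambda_c(\Delta)\approx e/\Delta$. For fixed $\Delta$, there is a polynomial-time approximation below the threshold [24]. Above it, local Markov chains can take exponential time to mix [16], and approximation is NP-hard [21, 22].

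Sobel [23] recently brought this problem to the Congested Clique. By simulating many Markov chains at once, he approximates the partition function of a fast mixing local Gibbs distribution in $\tilde O(n^{1/3}/\epsilon^2)$ rounds. For the hardcore model with $\lambda(\Delta-1)$ bounded by a constant less than one, he needs only $\tilde O(1/\epsilon^2)$ rounds. He also mentions NP-hardness at high fugacity as a reason to expect lower bounds.

However, local computation is free in this model, so NP-hardness is not in itself an obstacle. One machine can always collect the graph in $O(\Delta)$ rounds and compute $Z$ exactly. This raises a question: *up to what fugacity can we count with polynomially less communication than it takes to collect the graph?* We show that savings persist far beyond the uniqueness threshold, up to $\lambda=n^{-1/3}$, and that in the broadcast model they stop there.

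### 1.1 Main Results

Our algorithm rests on one estimator. Let $F(I)$ be the set of *free* vertices of $I$, meaning those that are not in $I$ and have no neighbor in $I$. Let $U$ contain each vertex independently with probability $p$, and define

$$\hat Z=\sum_{\substack{I\subseteq U\\ I\text{ independent}}}\Big(\frac{\lambda}{p}\Big)^{|I|}\,(1+\lambda)^{|F(I)\setminus U|}\,\Big(1+\lambda-\frac{\lambda}{p}\Big)^{|F(I)\cap U|}.\tag{1}$$

This can be computed from $U$ and the edges with an endpoint in $U$.

**Theorem 1.** *For every graph on $n$ vertices, every $\lambda>0$ and every $p$ with $2\lambda\le p\le1$, we have $\mathbb E\hat Z=Z$ and*
$$\mathbb E|\hat Z-Z|\le \frac{8\sqrt{n\lambda^3}}{p}\,Z.$$

The theorem makes no assumption on degrees, mixing or correlation decay.

**Corollary 2.** *Let the input graph have average degree $\bar d$. Let $\lambda>0$, $0<\epsilon<1$ and $p=\min\{1,\,2\lambda+64\sqrt{n\lambda^3}/\epsilon\}$. We can approximate $Z$ within multiplicative error $\epsilon$, with probability at least $3/4$, in*
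$$O(1+p\bar d)\le O\big(1+\lambda\bar d\,(n/\epsilon^2)^{1/3}\big)$$
*Congested Clique rounds, or in $O(\log n+p\Delta)$ broadcast rounds.*

For $\lambda=O(1/\Delta)$ this is $O((n/\epsilon^2)^{1/3})$ rounds, on either side of the uniqueness threshold. In the range of fugacities covered by [23], it improves on $\tilde O(1/\epsilon^2)$ when $\epsilon<n^{-1/4}$. The machine that evaluates (1) may use exponential time. The same bounds hold for other repulsive models, in the sense of Definition 6.

**Corollary 3.** *Corollary 2 holds for every pairwise Markov random field with a vacant label and fugacity at most $\lambda$, provided each constraint is described by $O(1)$ words.*

One might expect a better estimator to save communication at larger fugacities too. In the broadcast model this is impossible, even for very coarse approximations.

**Theorem 4 (Lower Bound).** *Fix $0<\beta\le1/3$ and $\beta\le\alpha\le1$. For infinitely many $n$ there are $\lambda=n^{-\beta+o(1)}$ and $\Delta\le n^{\alpha+o(1)}$ for which the following holds. Approximating $Z$ within a factor of $n$, with probability $3/4$, on graphs of maximum degree at most $\Delta$ requires $n^{\alpha-o(1)}$ broadcast rounds. When $\alpha=\beta$, the $n^{o(1)}$ factors are polylogarithmic.*

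Taking $\beta=1/3$ shows that, for constant $\epsilon$, the broadcast bound $\tilde O(1+\lambda\Delta n^{1/3})$ is tight up to $n^{o(1)}$ for every growth rate of $\lambda\Delta$ from polylogarithmic to $n^{2/3}$. In the standard model, polynomial lower bounds would imply new circuit lower bounds [6], so we give a reduction instead.

**Theorem 5.** *Fix $\alpha,\beta$ as above and $k\ge3$. There are parameters $n,\lambda,\Delta$ as in Theorem 4 such that a $T$-round Congested Clique algorithm for the same approximation problem lets $n$ machines detect a $k$-clique in a graph on $n^{(1+\alpha)/2-o(1)}$ vertices in $T+O(1)$ rounds, with probability $3/4-o(1)$.*

In particular, suppose $n^{1-\delta}$ rounds sufficed for all $\lambda\le n^{-1/3+\delta}$, for some $\delta>0$. Then the case $\alpha=1$ would give $k$-clique detection in $n^{1-\delta+o(1)}$ rounds for every fixed $k$. The standard bound is $O(n^{1-2/k})$ [5], and we know of no algorithm whose exponent stays bounded away from $1$ as $k$ grows.

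### 1.2 Related Work

The parallel counting algorithms of Harris, Kolmogorov, Liu, Yin and Zhang [11] reach the uniqueness threshold for the hardcore model. Efficient sequential algorithms above the threshold need special graphs, such as bipartite expanders [17]. Subsampling approximates $\ln Z$ for dense Ising models at all temperatures, but with an additive error that grows with the size of the model [12]. The lower bound in [23] is a reduction from triangle detection to a specially designed Gibbs distribution, and it needs $\epsilon\le1/(32n^2)$. Ours apply to the hardcore model itself at constant error.

The closest precursor of Theorem 1 is due to Friedrich, Göbel, Katzmann, Krejca and Pappik [9]. They approximate the partition function of a repulsive point process, at any fugacity, by that of a hardcore model on quadratically many random points. The analogue for graphs is (1) without its last two factors. That estimator reads only the edges inside $U$, so it is cheaper at very small fugacity. However, it needs $p=\Omega(n\lambda^2)$ even on the edgeless graph, and so it gives nothing once $\lambda\ge n^{-1/2}$. The two extra factors cancel this leading error exactly.

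We use several known ideas. The case $|S|=1$ of Lemma 7 is the basic identity of the occupancy method [4]. Lemma 9 uses the container procedure of Kleitman and Winston [14]. The lower bound uses Ruzsa–Szemerédi graphs [20] built by Behrend's convexity argument [2]; see [1] for dense constructions and [10] for their use in communication lower bounds. Storing bits in Hadamard coefficients of a graph appears in lower bounds for cut sketches [3]. Our control graph combines the FGLSS graph [8], consistency checks along an expander [18], and the duplication of vertices to raise their fugacity [7].

## 2 Technical Preliminaries

### 2.1 Congested Clique

There is one machine for each vertex. It knows its incident edges and the parameters $n,\lambda,\epsilon$. A word is $O(\log n)$ bits. In each round, a machine computes without restriction and then sends one word to each other machine. In the *broadcast* model it must send the same word to all of them. In the standard model, any set of messages in which each machine sends and receives $O(n)$ words can be delivered in $O(1)$ rounds, by Lenzen's routing theorem [15].

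### 2.2 The Hardcore Model

We write $Z(G)$ when the graph needs to be named, and $N(I)$ for the set of vertices with a neighbor in $I$. The hardcore distribution is $\mu(I)=\lambda^{|I|}/Z$. Expectation over $I\sim\mu$ is written $\mathbb E_\mu$. We use two elementary facts. First, $\Pr_\mu[A\subseteq I]\le\lambda^{|A|}$ for every set $A$. Second, adding a vertex to a graph multiplies $Z$ by a factor between $1$ and $1+\lambda$. Logarithms written $\log$ have base two.

### 2.3 Pairwise Markov Random Fields

A pairwise Markov random field has nonnegative vertex constraints $b_v$ and edge constraints $A_e$. Its partition function is the sum, over all labelings $l$, of $\prod_v b_v(l(v))\prod_{e=(u,v)}A_e(l(u),l(v))$.

**Definition 6.** The label $0$ is *vacant* if $b_v(0)=1$, $A_e(0,x)=A_e(x,0)=1$ and $A_e(x,y)\le1$ for all $v,e,x,y$. The field then has *fugacity at most $\lambda$* if $\sum_{x\ne0}b_v(x)\le\lambda$ for all $v$.

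Examples include the hardcore model, its soft version in which adjacent occupied vertices are only penalized, the Widom–Rowlinson model, and weighted partial colorings.

### 2.4 Standard Tools

Hoeffding's inequality states that a sum of independent variables, lying in intervals of lengths $c_i$, deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/\sum c_i^2)$. Two players need $\Omega(K)$ bits of communication to decide, with error $1/3$, whether their subsets of a $K$-element universe intersect [19]. Finally, a set of at most half the corners of a hypercube has at least as many outgoing edges as it has corners.

## 3 Our Results

### 3.1 Accuracy of the Estimator

Let $\eta_v=\mathbf 1[v\in U]/p-1$. These variables are independent, with mean zero and variance at most $1/p$. For an independent set $I$ of the whole graph, put

$$W(I)=\lambda^{|I|}\prod_{v\in I}(1+\eta_v)\prod_{v\in F(I)}(1-\lambda\eta_v).$$

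This vanishes unless $I\subseteq U$, and in that case it is the term of (1) belonging to $I$. So $\hat Z=\sum_I W(I)$. The factors in the two products are nonnegative, have mean one, and involve distinct vertices. Hence $\mathbb E W(I)=\lambda^{|I|}$ and $\mathbb E\hat Z=Z$.

To see why the estimator is accurate, define

$$a_v(I)=\mathbf 1[v\in I]-\lambda\,\mathbf 1[v\in F(I)],\qquad c_S=\mathbb E_\mu\prod_{v\in S}a_v(I).$$

Then $\hat Z/Z=\mathbb E_\mu\prod_v(1+a_v\eta_v)=\sum_{S\subseteq V}c_S\prod_{v\in S}\eta_v$. Many of these coefficients vanish, including all the linear ones. For example, on a single edge $\{u,v\}$ we get $\hat Z=Z+\lambda^2\eta_u\eta_v$.

**Lemma 7.** *If $G[S]$ has an isolated vertex, then $c_S=0$. Otherwise $c_S=(-\lambda)^{|S|}\Pr_\mu[S\subseteq F(I)]$.*

*Proof.* Suppose $v$ is isolated in $G[S]$. Sets $I$ with $v\in N(I)$ contribute nothing to $c_S$. The remaining sets form pairs $I$ and $I\cup\{v\}$ with $v\in F(I)$. The value of $\mu\cdot a_v$ is $-\lambda\mu(I)$ on the first and $\lambda\mu(I)$ on the second. The other factors are equal on the two sets, since $v$ has no neighbor in $S$. So each pair cancels.

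Now suppose $G[S]$ has no isolated vertex. The product is nonzero only if $S\subseteq I\cup F(I)$. A neighbor of a vertex of $I$ lies in neither $I$ nor $F(I)$, so this forces $S\subseteq F(I)$. In that case every factor is $-\lambda$. ∎

**Lemma 8.** *Let $0<t\le1$. If $G$ has at most $n$ vertices and maximum degree at most $1/(t\lambda)$, then*
$$\sum_{S}t^{|S|}|c_S|\le\exp(2t^2\lambda n).$$

*Proof.* By Lemma 7, the left side is the sum of $\mu(I)(t\lambda)^{|S|}$ over pairs $(I,S)$ such that $S\subseteq F(I)$ and $G[S]$ has no isolated vertex. For each $S$, fix a maximal independent subset $A\subseteq S$ and let $R=S\setminus A$. Map $(I,S)$ to $(J,R)$, where $J=I\cup A$.

The set $J$ is independent, and $R\subseteq N(J)$ by maximality. Every vertex of $A$ has a neighbor in $R$, and no vertex of $I$ does. Therefore $A=J\cap N(R)$, and the map is injective. The weight of the pair is

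$$\mu(I)(t\lambda)^{|S|}=\mu(J)\,t^{|A|}(t\lambda)^{|R|}.$$

For each $J$, partition $N(J)$ into sets $B_u\subseteq N(u)$, $u\in J$, which may be empty. If $R$ meets $B_u$, then $u\in A$. Since $t\le1$, summing over all $R\subseteq N(J)$ gives at most

$$\mu(J)\prod_{u\in J}\Big(1+t\big((1+t\lambda)^{|B_u|}-1\big)\Big)\le\mu(J)\exp\Big(2t^2\lambda\sum_{u\in J}|B_u|\Big).$$

Here we used $t\lambda|B_u|\le1$ and $e^z-1\le2z$ on $[0,1]$. The sets $B_u$ are disjoint, so their sizes sum to at most $n$. Summing over $J$ finishes the proof. ∎

High degrees need more care, because $\hat Z$ can then have a very large variance. We handle them with containers, which appear only in the analysis.

Fix $D>0$ and an independent set $I$. Start with $C=V$ and $T=X=\emptyset$. While $G[C]$ has a vertex of degree more than $D$, examine the one with the smallest ID, say $v$.

- If $v\in I$, move $v$ from $C$ to $T$ and delete its neighbors from $C$.
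- If $v\notin I$, move $v$ from $C$ to $X$.

Call the final triple $(T,X,C)$ the *outcome* of $I$.

**Lemma 9.** *The outcome has the following properties.*

1. *$|T|\le n/D$, the graph $G[C]$ has maximum degree at most $D$, and $F(I)\subseteq C\cup X$.*
2. *Conditioned on the outcome, $I\sim\mu$ is the union of $T$ and a hardcore sample $J$ of $G[C]$. Moreover, $F(I)\cap C$ is the set of free vertices of $J$ in $G[C]$.*
3. *$\mathbb E_\mu|F(I)\cap X|\le n/(\lambda D)$.*

*Proof.* Each addition to $T$ deletes more than $D$ vertices. Every vertex outside $C\cup X$ lies in $T\cup N(T)$. This gives (1).

An independent set has a given outcome exactly when it contains $T$ and avoids $X$. There are no edges between $T$ and $C$, so these sets are exactly the sets $T\cup J$ with $J$ independent in $G[C]$. This gives (2).

For (3), note that the runs on $I$ and $I\cup\{v\}$ agree until $v$ is examined. Hence $I\mapsto I\cup\{v\}$ is a bijection from the sets with $v\in F(I)\cap X$ to the sets with $v\in T$. It multiplies weights by $\lambda$. Summing over $v$ gives $\lambda\,\mathbb E_\mu|F(I)\cap X|=\mathbb E_\mu|T|\le n/D$. ∎

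*Proof of Theorem 1.* Let $\delta=\sqrt{n\lambda^3}/p$. We always have $\mathbb E|\hat Z-Z|\le2Z$, so we may assume $12\delta^2\le1$. Set $t=2\lambda/p\le1$ and $D=1/(t\lambda)=p/(2\lambda^2)$.

Define $\tilde W(I)$ and $\tilde a_v(I)$ like $W(I)$ and $a_v(I)$, but with $F(I)\cap C$ in place of $F(I)$, where $C$ comes from the outcome of $I$. Let $\tilde Z=\sum_I\tilde W(I)$, which also has mean $Z$.

We first compare $\hat Z$ with $\tilde Z$. Fix $I$ and let $f=|F(I)\cap X|$. Then $W(I)=\tilde W(I)\,Y$, where $Y=\prod_{v\in F(I)\cap X}(1-\lambda\eta_v)$. The variable $Y$ is independent of $\tilde W(I)$ and nonnegative. It has mean one and variance at most $e^{f\lambda^2/p}-1$. It follows that

$$\mathbb E|Y-1|\le2\sqrt{f\lambda^2/p},$$

by the variance bound if $f\lambda^2/p\le1$, and from $\mathbb E|Y-1|\le2$ otherwise. Jensen's inequality and Lemma 9(3) now give

$$\frac{\mathbb E|\hat Z-\tilde Z|}{Z}\le2\sqrt{\frac{\lambda^2}{p}\cdot\frac{n}{\lambda D}}=\sqrt8\,\delta.\tag{2}$$

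Next we bound the variance of $\tilde Z$. Write $\tilde Z/Z=\sum_S\tilde c_S\prod_{v\in S}\eta_v$, where $\tilde c_S=\mathbb E_\mu\prod_{v\in S}\tilde a_v$. Since $|\tilde a_v|\le\mathbf 1[v\in I]+\lambda$ and $\Pr_\mu[A\subseteq I]\le\lambda^{|A|}$, we have $|\tilde c_S|\le(2\lambda)^{|S|}$. Distinct products of the $\eta_v$ are orthogonal, so

$$\mathbb E(\tilde Z/Z)^2\le\sum_Sp^{-|S|}\,\tilde c_S^{\,2}\le\sum_St^{|S|}|\tilde c_S|.$$

By the triangle inequality, it is enough to bound the last sum with $\mu$ conditioned on an arbitrary outcome. Under this conditioning, $\tilde a_v=1$ on $T$ and $\tilde a_v=0$ outside $T\cup C$. On $C$, Lemma 9(2) says that $\tilde a_v$ is the variable $a_v$ of the hardcore model on $G[C]$. By Lemma 8, the conditioned sum is therefore at most

$$(1+t)^{|T|}\exp(2t^2\lambda n)\le\exp(3t^2\lambda n)=\exp(12\delta^2)\le1+24\delta^2.$$

Thus $\mathbb E|\tilde Z-Z|\le\sqrt{24}\,\delta Z$. Adding (2) proves the theorem, since $\sqrt8+\sqrt{24}<8$. ∎

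### 3.2 Algorithm

**Choosing $U$.** Each vertex joins $U$ with the probability $p$ given in Corollary 2 and announces its choice. This takes one round.

**Collecting edges.** Every edge with an endpoint in $U$ is sent to machine $0$. The vertices first announce how many edges they will send. The edges are then routed in batches of $n$, each in $O(1)$ rounds. In the broadcast model, each vertex instead announces its neighbors in $U$, one per round.

**Computing the estimate.** Machine $0$ evaluates (1).

*Proof of Corollary 2.* If $p=1$, then $\hat Z=Z$. Otherwise Theorem 1 gives $\mathbb E|\hat Z-Z|\le\epsilon Z/8$, so the error exceeds $\epsilon Z$ with probability at most $1/8$.

The expected number of collected edges is at most $p\bar dn$. We abort if there are more than $8p\bar dn$, which happens with probability at most $1/8$. So $O(1+p\bar d)$ rounds suffice. In the broadcast model, the Chernoff bound shows that with probability at least $7/8$ every vertex has $O(\log n+p\Delta)$ neighbors in $U$.

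Finally, $\min\{1,z\}\le z^{2/3}$ for $z\ge0$, so $p\le18\lambda(n/\epsilon^2)^{1/3}$. ∎

The collected edges also give a sample. If we never abort and machine $0$ outputs $I$ with probability $W(I)/\hat Z$, then the $\ell_1$ distance of the output distribution from $\mu$ is at most
$$\mathbb E\sum_IW(I)\,|1/\hat Z-1/Z|=\mathbb E|1-\hat Z/Z|\le\epsilon/8.$$

*Proof of Corollary 3.* Form a random subgraph $G'$ of the input graph as follows. Each vertex independently takes the label $x\ne0$ with probability $b_v(x)/\lambda$, and is deleted with the remaining probability. Each edge $e$ whose endpoints have labels $x,y$ is then kept independently with probability $1-A_e(x,y)$. For a vertex set $I$, the probability that $I$ survives and is independent in $G'$, multiplied by $\lambda^{|I|}$, is the total weight of the labelings that are nonzero exactly on $I$. So the partition function of the field is $\mathbb E_{G'}Z(G')$.

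Machine $0$ collects all vertex constraints and the constraints of the edges that meet $U$. These determine the average over $G'$ of the estimator (1) for $G'$ and $U\cap V(G')$. Applying Theorem 1 to each $G'$ and averaging gives the same error bound as before. ∎

### 3.3 Lower Bound

We build a graph that acts as a memory. Each address selects an induced subgraph, whose partition function reveals one stored bit. A control graph then makes $Z$ sum over all addresses.

The exponent $1/3$ arises as follows. With $\lambda=1/d$, a single edge changes $\ln Z$ by about $d^{-2}$. A random sum of $d^4$ such changes has constant size, and $d^4$ edges fit on about $d^3$ vertices of degree $d$.

**Parameters.** Let $\nu$ be a large integer, and set

$$d=2^{\lfloor\beta\nu\rfloor},\quad\lambda=1/d,\quad r=2^{\lceil(1-\beta)\nu\rceil},\quad m=\max\{1,\lfloor\sqrt{(\alpha-\beta)\nu}\rfloor\},\quad L=2^{m^2}.$$

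Then $L\le r$. Also $d^2\le r$, which is where we use $\beta\le1/3$. Let $\tau=\nu^2$, and let $\rho$ be the power of two in $[\nu^6,2\nu^6)$.

**Pages.** Let $\Gamma=\mathbb Z_{2^{m+1}}^m\times\mathbb Z_{2^{3m+1}}$. For $u\in\{0,\dots,2^m-1\}^m$, let $\pi(u)=(u,\|u\|_2^2)\in\Gamma$. A sum of two such elements never wraps around.

Take a left and a right copy of $\{0,1\}^{\log(r/L)}\times\Gamma$, and call their elements *nodes*. Each side has $n_0=r2^{4m+1}$ nodes. For each $z\in\Gamma$, add the matching that joins the left node $(c,z-\pi(u))$ to the right node $(c,z+\pi(u))$, for all $c$ and $u$.

An edge determines $2\pi(u)$, and hence $u$ and $z$. So the matchings are disjoint, and their union is $L$-regular. Each matching is also induced. Indeed, an edge from $(c,z-\pi(u))$ to $(c,z+\pi(u'))$ requires $\pi(u)+\pi(u')=2\pi(u'')$ for some $u''$, and strict convexity then forces $u=u'$.

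Within a matching, an edge is named by the $\log r$ bits of $(c,u)$. Call the last $2\log d$ bits its *index* $i$, and group the edges by the other bits. We obtain $n_0L/d^2$ induced matchings with $d^2$ edges each, which we call *pages*. A page is named by $O(\nu)$ bits. For each node, a circuit of size $\nu^{O(1)}$ decides from this name whether the page covers the node and, if so, finds the index of the covering edge.

**The memory graph.** Below, $j$ and $j'$ range over $\{0,1\}^{\log d}$, and $\sigma,\sigma',\sigma''$ range over $\{\pm1\}$. Replace each left node by a clique on $4d$ vertices $(j,\sigma,\sigma')$. Replace each right node by a clique on $2d$ vertices $(j',\sigma'')$.

For each page $P$ and each $e=(i,j,j')\in\{0,1\}^{4\log d}$, we will choose a sign $x_{P,e}$. Between the two cliques at edge $i$ of page $P$, join $(j,\sigma,\sigma')$ to $(j',\sigma'')$ unless $\sigma\sigma'\sigma''=x_{P,(i,j,j')}$. The resulting graph has $6n_0d$ vertices and maximum degree at most $8dL$.

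**Addresses.** Write $\chi_\omega(e)=(-1)^{\omega\cdot e}$. Let $\Omega$ be the set of strings $\omega=(\omega_0,\omega_1,\omega_2)$, with blocks of the same lengths as $(i,j,j')$, such that the first $\log\rho$ bits of $\omega_0$ are zero. A *cell* is a pair $(P,\omega)$ with $\omega\in\Omega$. The number of cells is the power of two

$$K=n_0Ld^2/\rho.$$

An *address* is a cell together with a sign $s$. At the address $(P,\omega,s)$, a vertex is *active* if it passes two tests.

- A left vertex $(j,\sigma,\sigma')$ passes the first test if $P$ covers its node, with index $i$ say, and $\sigma=s\chi_{\omega_0}(i)$. It passes the second if $\sigma'=\chi_{\omega_1}(j)$.
- A right vertex $(j',\sigma'')$ passes the first test if $P$ covers its node. It passes the second if $\sigma''=\chi_{\omega_2}(j')$.

**Lemma 10.** *Given a bit $y_{P,\omega}$ for each cell, there is a randomized choice of the signs $x_{P,e}$, and of further signs $\xi_{P,\omega}$, such that the following holds with probability $1-o(1)$. At every address $(P,\omega,s)$, the subgraph $H'$ induced by the active vertices satisfies*
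$$\Big|\ln Z(H')-d^2\ln\tfrac72-\tau\,s\,\xi_{P,\omega}\,y_{P,\omega}\Big|\le3\nu.$$

*Proof.* Choose the $\xi_{P,\omega}$ uniformly and independently, and put

$$\theta_{P,e}=\frac{7\tau}{d^2}\sum_{\omega\in\Omega}\xi_{P,\omega}\,y_{P,\omega}\,\chi_\omega(e).\tag{3}$$

Since $|\Omega|=d^4/\rho$, Hoeffding's inequality gives $\Pr[|\theta_{P,e}|>1]\le2\exp(-\rho/(98\tau^2))\le2e^{-\nu^2/98}$. There are only $2^{O(\nu)}$ pairs $(P,e)$, so with probability $1-o(1)$ every $\theta_{P,e}$ lies in $[-1,1]$. Fix such a $\xi$, and choose the $x_{P,e}$ independently with means $\theta_{P,e}$.

Now fix an address. Since $P$ is an induced matching, $H'$ is a disjoint union of $d^2$ graphs, one for each index $i$. Each consists of two cliques of $d$ vertices, indexed by $j$ and by $j'$. A pair $j,j'$ is nonadjacent exactly when $s\,x_{P,e}\chi_\omega(e)=1$ for $e=(i,j,j')$. Define

$$\delta_i=\frac{s}{7d^2}\sum_{j,j'}x_{P,(i,j,j')}\,\chi_\omega(i,j,j')\in[-\tfrac17,\tfrac17].$$

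The $i$th graph has $d^2(1+7\delta_i)/2$ nonadjacent pairs and no independent triples. Its partition function is therefore $1+2+(1+7\delta_i)/2=\frac72(1+\delta_i)$. It follows that

$$\Big|\ln Z(H')-d^2\ln\tfrac72-\sum_i\delta_i\Big|\le\sum_i\delta_i^2.\tag{4}$$

By the orthogonality of characters,

$$\mathbb E\delta_i=\frac{s\tau}{d^2}\,\chi_{\omega_0}(i)\sum_{\substack{\omega'\in\Omega\\ \omega'_1=\omega_1,\ \omega'_2=\omega_2}}\xi_{P,\omega'}\,y_{P,\omega'}\,\chi_{\omega'_0}(i).$$

Summing over $i$ gives $\sum_i\mathbb E\delta_i=\tau s\,\xi_{P,\omega}y_{P,\omega}$. The displayed sum has $d^2/\rho$ terms, so Parseval's identity gives $\sum_i(\mathbb E\delta_i)^2\le\tau^2/\rho\le1$.

By Hoeffding's inequality, each of the bounds

$$\Big|\sum_i(\delta_i-\mathbb E\delta_i)\Big|\le\sqrt\nu,\qquad|\delta_i-\mathbb E\delta_i|\le\sqrt\nu/d$$

fails with probability at most $2e^{-24\nu}$. Over all addresses and indices there are at most $2^{4\nu}$ such bounds, so with probability $1-o(1)$ they all hold. Then $\sum_i\delta_i^2\le2+2\nu$. By (4), the total error is at most $\sqrt\nu+2+2\nu\le3\nu$. ∎

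**The control graph.** A *switch* of a graph $H$ is a set of at most $2d$ vertices together with a Boolean function of a string $w$. Given a collection of switches, let $H_w$ be the subgraph induced by the vertices all of whose switches evaluate to $1$. The next lemma is proved in Appendix A.

**Lemma 11.** *Let $\lambda=1/d$. Suppose $H$ has $Q\le2^{O(\nu)}$ switches, with each vertex in at most two. Suppose also that $w$ has $O(\nu)$ bits and that the switches have circuits of size $\nu^{O(1)}$. Then we can add $Qd\,\nu^{O(1)}$ control vertices, and edges incident to them, so that the resulting graph $G$ has maximum degree at most $\Delta(H)+d\,\nu^{O(1)}$ and*
$$Z_0\sum_wZ(H_w)\le Z(G)\le2Z_0\sum_wZ(H_w).$$
*The added vertices and edges, and the number $Z_0>0$, do not depend on the edges of $H$.*

The tests of a memory graph are described by $6n_0$ switches. The first test is shared by groups of $2d$ vertices within a node. The second is shared by all left vertices with the same $(j,\sigma')$, or by all right vertices with the same $(j',\sigma'')$. We split these classes into groups of $2d$.

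**Combining memories.** Fix a constant $q$. Let $\phi_1,\dots,\phi_q$ map strings $v$ of $O(\nu)$ bits to cells, and have circuits of size $\nu^{O(1)}$. Let $H$ be the disjoint union of $q$ memory graphs that store tables $y^1,\dots,y^q$. For $w=(v,s_1,\dots,s_q)$, give memory $l$ the address $(\phi_l(v),s_l)$. Let $G$ be the graph given by Lemma 11. Its number of vertices $n$, its degree bound $\Delta$ and the table size $K$ satisfy

$$2^\nu\le n\le n_0d\,\nu^{O(1)}=2^{\nu+O(m)}\nu^{O(1)},\qquad\Delta\le2^{\alpha\nu}\nu^{O(1)},\qquad\frac Kn\ge\frac{2^{\alpha\nu-O(m)}}{\nu^{O(1)}}.\tag{5}$$

We have $m=O(\sqrt\nu)$ in general, and $m=1$ when $\alpha=\beta$. So $\lambda$ and $\Delta$ have the form required by Theorems 4 and 5.

**Lemma 12.** *With probability $1-o(1)$, any approximation of $Z(G)$ within a factor of $n$ determines $\max_v\sum_ly^l_{\phi_l(v)}$.*

*Proof.* The value $Z(H_w)$ is a product over the $q$ memories. By Lemma 10, its logarithm is within $3q\nu$ of
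$$qd^2\ln\tfrac72+\tau\sum_ls_l\,\xi^l_{\phi_l(v)}\,y^l_{\phi_l(v)}.$$
For each $v$, this expression is largest when every $s_l$ equals $\xi^l_{\phi_l(v)}$. There are $2^{O(\nu)}$ strings $w$, so Lemma 11 gives

$$\ln Z(G)=\ln Z_0+qd^2\ln\tfrac72+\tau\max_v\sum_ly^l_{\phi_l(v)}\pm O(\nu).$$

The first two terms do not depend on the tables, and the maximum is an integer. Since $\tau=\nu^2$ and $\ln n=O(\nu)$, rounding recovers the maximum. ∎

*Proof of Theorem 4.* Alice and Bob each hold a subset of the $K$ cells. Take $q=2$, and let $\phi_1$ and $\phi_2$ both be the identity. Each player stores their indicator vector in their own memory graph. The maximum in Lemma 12 equals $2$ exactly when the subsets intersect.

There are no edges between the two memories, and the edges at control vertices are fixed. So Alice can simulate her memory and the control vertices, while Bob simulates his memory. One broadcast round costs them $O(n\log n)$ bits, and their error probability is at most $1/4+o(1)$. Hence $\Omega(K/(n\log n))$ rounds are needed. The theorem follows from (5). ∎

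*Proof of Theorem 5.* Let $n'$ be the largest power of two with $(n')^2\le K$. By (5), $n'\ge n^{(1+\alpha)/2-o(1)}$. Also $K\le n_0Ld^2\le n^2$, so $n'\le n$. The input is a graph on $n'$ vertices, held by the first $n'$ machines.

Use $q=\binom k2$ memories, each storing the adjacency matrix of the input, with zeros on the diagonal and in unused cells. The string $v$ lists $k$ vertices, and each memory reads the matrix entry of a different pair from this list. The maximum in Lemma 12 equals $q$ exactly when the input has a $k$-clique.

It remains to build $G$ in $O(1)$ rounds. Each memory has $n_0Ld^2\le n^2$ values $\theta_{P,e}$. Apart from scaling, (3) is a Walsh–Hadamard transform on $4\log d$ bits for each page. It factors into four stages, each acting on disjoint groups of $d\le n$ integers of $O(\log n)$ bits. In each stage we spread the groups evenly over the machines. Every machine then sends and receives $O(n)$ words, so each stage takes $O(1)$ rounds.

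The machine holding $\theta_{P,e}$ draws $x_{P,e}$ and sends it to the six vertices whose edges depend on it. Each vertex receives $Ld\le n$ signs, so this also takes $O(1)$ rounds. All other edges of $G$ are known in advance. We now run the counting algorithm and apply Lemma 12. ∎

When $\alpha=1$, the $n'$ machines of the input graph can simulate all $n$ machines with slowdown $O((n/n')^2)=n^{o(1)}$. This gives the consequence for ordinary $k$-clique detection stated in Section 1.1.

## 4 Conclusion

Approximating the hardcore partition function in the Congested Clique does not require fast mixing. For constant $\epsilon$, an $O(\lambda+\sqrt{n\lambda^3})$ fraction of the edges is enough on every graph. This saves a polynomial factor whenever $\lambda$ is polynomially below $n^{-1/3}$. At that fugacity, and at larger ones with $\lambda\Delta\ge1$, the broadcast model allows no polynomial saving in the worst case. A saving on dense graphs in the standard model would give faster detection of large cliques.

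Three questions remain. First, our lower bounds need $\lambda\Delta$ to be at least polylogarithmic, and we do not know whether about $n^{1/3}$ broadcast rounds are necessary when $\lambda\Delta$ is a large constant. Second, we have not determined the best dependence on $\epsilon$, or the best saving as a function of $\lambda$ below $n^{-1/3}$. Third, proper colorings have no vacant label, so our estimator does not apply to them. It would be interesting to count $(\Delta+1)$-colorings without mixing.

## References

1. N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC 2012.
2. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
3. Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. P. Woodruff, J. Zhang. Tight lower bounds for directed cut sparsification and distributed min-cut. PODS 2024.
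4. E. Davies, M. Jenssen, W. Perkins, B. Roberts. Independent sets, matchings, and occupancy fractions. J. London Math. Soc., 2017.
5. D. Dolev, C. Lenzen, S. Peled. "Tri, tri again": Finding triangles and small subgraphs in a distributed setting. DISC 2012.
6. A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.
7. M. Dyer, A. Frieze, M. Jerrum. On counting independent sets in sparse graphs. SIAM J. Comput., 2002.
8. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.
9. T. Friedrich, A. Göbel, M. Katzmann, M. S. Krejca, M. Pappik. Using random graphs to sample repulsive Gibbs point processes with arbitrary-range potentials. arXiv:2204.01793.
10. A. Goel, M. Kapralov, S. Khanna. On the communication and streaming complexity of maximum bipartite matching. SODA 2012.
11. D. G. Harris, V. Kolmogorov, H. Liu, Y. Yin, Y. Zhang. Near-optimal parallel approximate counting via sampling. arXiv:2604.01263.
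12. V. Jain, F. Koehler, E. Mossel. Approximating partition functions in constant time. arXiv:1711.01655.
13. M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.
14. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Math., 1982.
15. C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.
16. E. Mossel, D. Weitz, N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. Probab. Theory Related Fields, 2009.
17. I. Narang, W. Perkins. The hard-core model on bipartite spectral expanders: Counting and sampling at all fugacities. arXiv:2608.03848.
18. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. System Sci., 1991.
19. A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
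20. I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai 18, 1978.
21. A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
22. A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. Ann. Probab., 2014.
23. J. Z. Sobel. Congested Clique counting for local Gibbs distributions. arXiv:2508.13083.
24. D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.

## A The Control Graph

*Proof of Lemma 11.* Add empty switches so that $Q\ge2$ is a power of two. For each switch, take a circuit with fan-in at most two and build a *gadget* as follows.

- Each wire, including each bit of $w$, gets a clique of two vertices, one for each value.
- Each gate gets a clique with one vertex for each row of its truth table. Each row is joined to the wire vertices that contradict it.
- The vertex that gives the output wire the value $0$ is joined to all vertices of the switch in $H$.

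Place the gadgets at the corners of a hypercube of dimension $\log Q$. In adjacent gadgets, join vertices that give opposite values to the same bit of $w$. Let $\gamma=\nu^{O(1)}$ bound the number of vertices in a gadget, and let $\kappa$ be the total number of wire and gate cliques.

Finally, replace each gadget vertex by $h$ pairwise nonadjacent copies with the same neighbors, where

$$h=d\big(1+(1+\log Q)(\gamma+4+\log Q)\big).$$

Since $h=d\,\nu^{O(1)}$, the bounds on size and degree follow. The total weight of the nonempty subsets of one class of copies is

$$\Lambda=(1+1/d)^h-1\ge2^{h/d}-1\ge2^{(1+\log Q)(\gamma+4+\log Q)}.$$

Therefore

$$Z(G)=\sum_J\Lambda^{|J|}\,Z(H-N(J)),$$

where $J$ ranges over the independent sets of gadget vertices before copying.

Call a gadget *full* if $J$ meets all of its wire and gate cliques. On a full gadget, $J$ is the correct evaluation of the circuit on some input, and adjacent full gadgets have the same input. For each $w$, let $J_w$ be the set that evaluates every circuit on $w$. Its term is $\Lambda^\kappa Z(H_w)$. This proves the lower bound, with $Z_0=\Lambda^\kappa$.

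For the upper bound, charge each $J$ to a most common input $w$ among its full gadgets, or to an arbitrary $w$ if none is full. Suppose $f$ gadgets are not full. For each $w'\ne w$, the full gadgets with input $w'$ occupy at most half of the hypercube. They therefore have at least as many outgoing hypercube edges as members, and all these edges end at gadgets that are not full. So at most $f\log Q$ full gadgets have an input other than $w$.

Let $g$ be the number of gadgets on which $J$ differs from $J_w$. We have shown that $g\le f(1+\log Q)$, so

$$|J|\le\kappa-f\le\kappa-\frac{g}{1+\log Q}.$$

A vertex of $H-N(J)$ that is not in $H_w$ must belong to the switch of one of these $g$ gadgets. Hence

$$Z(H-N(J))\le(1+1/d)^{2dg}\,Z(H_w)\le e^{2g}Z(H_w).$$

For given $w$ and $g$, there are at most $\binom Qg2^{\gamma g}$ choices of $J$. The terms charged to $w$ therefore sum to at most

$$\Lambda^\kappa Z(H_w)\Big(1+2^\gamma e^2\Lambda^{-1/(1+\log Q)}\Big)^Q\le\Lambda^\kappa Z(H_w)\Big(1+\frac{e^2}{16Q}\Big)^Q\le2\Lambda^\kappa Z(H_w).$$

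Summing over $w$ completes the proof. ∎
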